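# Asymptotic normality of weighted and logistic low–rank approximation with unbalanced weights, growing dimensions and randomly perturbed factors

Claude

*Autonomous unpublished manuscript*

***Abstract*— Ispány et al. proved asymptotic normality of the maximum likelihood estimator (MLE) in a Gaussian low–rank model of fixed size whose weights all grow at the same rate, and conjectured the logistic analogue. We treat both models for $I\times J$ matrices of rank $K$, allow $I,J,K$ to grow, and put no upper bound on the weights. The two factors have smallest singular values of order at least $\sqrt I$ and $\sqrt J$, and carry independent Gaussian perturbations of size $\sigma\le1$. In the logistic model the logits are bounded. Suppose that the smallest weight $w$ satisfies $\sigma^2w\gg K^3(I+J)^2$. Then, with probability tending to one, the MLE is the only root of the likelihood equation that fits at least as well as the true matrix. It is asymptotically linear in the Fisher norm, and each prescribed linear functional of it is asymptotically normal. For square matrices of fixed rank $K\ge2$ the condition on $w$ is sharp for this conclusion. For normality of the global maximizer alone we prove only the weaker necessary condition $\sigma^2w\gg I$.**

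***Index Terms*— Weighted low–rank approximation; Logistic loss; Maximum likelihood; Asymptotic normality; Unbalanced design; Smoothed analysis**

## I. INTRODUCTION

The cells of a data table are often known with very different precision. In a mortality table, for instance, a young cohort is larger than the oldest ones by several orders of magnitude. Weighted and logistic low–rank approximation take this into account, and one would like to attach standard errors to the fitted matrix.

Ispány, Michaletzky, Reiczigel, Tusnády, Tusnády and Varga [8, Theorem 1] showed that the MLE of the Gaussian model is asymptotically normal when the size of the matrix is fixed and the precision matrices satisfy $W_n/n\to W$ with $W$ strictly positive. They conjectured the same for the logistic model. Related results in fixed dimension are in [14], [15], [3] and [1]. Pronzato [13] allows different growth rates in nonlinear models of fixed dimension.

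For growing matrices, normal limits were obtained by Chen et al. [4], Xia and Yuan [21], Chernozhukov et al. [6], Wang [19] and, most recently, Huang and Gu [7]. These theories tolerate much weaker signals than ours. However, they require comparable information in the cells, or have conditions that deteriorate with the imbalance. For arbitrary patterns, Király and Theran [11] and Chen, Xi and Yu [5] give entrywise error bounds in rank–one and additive models. To our knowledge, no limit theorem for the MLE in growing dimension is uniform in the imbalance of the weights.

In the first part of this paper we prove such a theorem for both models, under the assumptions listed in the abstract. The weights enter only through their minimum. The proof rests on a bound for the speed at which the tangent space of the model turns. At a randomly perturbed point this bound holds for any prescribed scalar product, with absolute constants. Weight–free bounds for linear least squares go back to Stewart [17], and perturbing an arbitrary input is the idea of smoothed analysis [16].

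In the second part we show that, for square matrices of fixed rank $K\ge2$, the condition on the smallest weight cannot be relaxed. At the threshold, suitable weights create a second well–fitting local maximum which does not obey the normal approximation.

Section II sets up the models and Section III states three weight–free lemmas. Section IV contains the main theorem and Section V the lower bounds. Section VI specializes the result to mortality tables. All proofs are in the Appendix.

*Notation*

We write $\langle A,B\rangle_W:=\sum w_{ij}a_{ij}b_{ij}$, with norm $\|\cdot\|_W$. The subscript $F$ refers to unit weights, and $\|A\|_\infty:=\max|a_{ij}|$. The operator norm is $\|\cdot\|$, and $U^+:=(U^\top U)^{-1}U^\top$. The norm of a Euclidean space is $|\cdot|$; for linear and multilinear maps this means the Hilbert–Schmidt norm. Scalar functions act on matrices entrywise. Positive constants $c,C$ are absolute unless stated otherwise. We put $p:=K(I+J-K)$ and $q:=K(I+J)$.

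## II. STOCHASTIC MODELS

Let $\mathbb M$ be the set of real $I\times J$ matrices of rank at most $K$, where $1\le K\le\min\{I,J\}$. The true matrix is $M=UV^\top$ with

$$U=U_0+\sigma\Xi_1,\qquad V=V_0+\sigma\Xi_2,\qquad 0<\sigma\le1. \tag{1}$$

Here $U_0\in\mathbb R^{I\times K}$ and $V_0\in\mathbb R^{J\times K}$ are non–random, and the entries of $\Xi_1,\Xi_2$ are independent standard normal. The weight matrix $W$ is non–random, and $w:=\min w_{ij}>0$. Given $(U,V)$, the observations $y_{ij}$ are independent and follow one of two models.

- *Gaussian model:* $y_{ij}\sim N(m_{ij},1/w_{ij})$, and $\psi(x):=x^2/2$.
- *Logistic model:* the $w_{ij}$ are integers, $w_{ij}y_{ij}\sim\mathsf{Bi}(w_{ij},\psi'(m_{ij}))$, and $\psi(x):=\ln(1+e^x)$.

In both cases $0<\psi''\le1$, $|\psi'''|\le1$, and the loglikelihood is

$$\ell(X)=\sum_{i,j}w_{ij}\big(y_{ij}x_{ij}-\psi(x_{ij})\big).$$

An MLE is a maximizer of $\ell$ over all of $\mathbb M$. A *root* is a matrix $\widehat U\widehat V^\top$ such that the partial derivatives of $\ell$ with respect to both factors vanish at $(\widehat U,\widehat V)$. These are the M–estimators of [8], which Fisher scoring is designed to find. We call $X\in\mathbb M$ *competitive* if $\ell(X)\ge\ell(M)$. Every MLE is a competitive root.

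Define

$$T(U,V):=\{AV^\top+UB^\top: A\in\mathbb R^{I\times K},\ B\in\mathbb R^{J\times K}\}.$$

This space depends only on the column spaces of $U$ and $V$, and has dimension at most $p$. If both factors have rank $K$, it is the $p$–dimensional tangent space of $\mathbb M$ at $UV^\top$. We write $T$ for the tangent space at $M$.

Let $E:=Y-\psi'(M)$, and let $\mathcal Q$ be entrywise multiplication by $\psi''(M)$. The Fisher information is the form $\langle\xi,\mathcal Q\xi\rangle_W$ on $T$. The *linearized error* is the matrix $Z\in T$ determined by

$$\langle\mathcal QZ,\xi\rangle_W=\langle E,\xi\rangle_W\quad\text{for all }\xi\in T. \tag{2}$$

Given $(U,V)$, it is centered and its covariance is the inverse Fisher information. In the Gaussian model it is exactly normal.

For a matrix $G\neq0$ and a matrix $X$ of rank $K$ put

$$\mathsf{se}_G(X):=\sup_\xi\frac{\langle G,\xi\rangle_F}{\big(\sum w_{ij}\psi''(x_{ij})\xi_{ij}^2\big)^{1/2}},$$

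where $\xi\ne0$ runs over the tangent space at $X$. Then $\mathsf{se}_G(M)$ is the conditional standard deviation of $\langle G,Z\rangle_F$, which is the Cramér–Rao value for $\langle G,M\rangle_F$.

Limits are taken along an arbitrary sequence of models, in which $I,J,K,U_0,V_0,\sigma,W$ and $G$ may all vary. We use the following assumption.

**(A)** $\sqrt I\,\|U^+\|+\sqrt J\,\|V^+\|=O_P(1)$. In the logistic model, also $\|M\|_\infty=O_P(1)$.

In the Gaussian model, (A) holds for instance when $U_0=0$, $V_0=0$, $\sigma=1$ and $2K\le\min\{I,J\}$. A logistic example is given in Section VI.

## III. WEIGHT–FREE ESTIMATES

Let $F(h)=\sum_{j\ge0}F_j(h,\dots,h)$ be a power series between Euclidean spaces, with symmetric $j$–linear coefficients $F_j$. For $r>0$ define

$$[F]_r:=\sum_{j\ge0}r^j|F_j|,\qquad N_F(h):=\sum_{j\ge1}r^{j-1}|F_j(h,\cdot,\dots,\cdot)|.$$

Symmetrization does not increase the Hilbert–Schmidt norm. Hence $[\cdot]_r$ is submultiplicative for products with scalar series and for products of operator–valued series. Since $j2^{1-j}\le1$,

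$$|F(h)-F(h')|\le[F]_r|h-h'|/r\quad\text{if }|h|,|h'|\le r/2. \tag{3}$$

The function $N_F$ is a seminorm, and the Cauchy–Schwarz inequality gives

$$|F(h)-F(0)|\le N_F(h)\ \text{ if }|h|\le r,\qquad N_F(h)\le\frac{[F]_r}{r}|h|,\qquad \mathsf EN_F(\zeta)\le\frac{[F]_r}{r}\,v \tag{4}$$

for every centered random vector $\zeta$ whose covariance has operator norm at most $v^2$. The last bound does not involve the dimension of $\zeta$.

*Lemma 1:* Let $f\not\equiv0$ be a polynomial map from $\mathbb R^{n_1}\times\mathbb R^{n_2}$ to a Euclidean space, of degree at most $m_i\ge1$ in its $i$th argument. Let $(x_1,x_2)$ be standard normal, and put $F(h):=f(x_1+h_1/m_1,\,x_2+h_2/m_2)$. Then for all $r>0$

$$\mathsf P\big([F-F(0)]_r>|F(0)|/2\big)\le Cr.$$

The rotation argument behind this lemma is due to Kane [9]. Its extension to vector–valued polynomials and higher derivatives follows Kelley and Meka [10]. We need linear dependence on the degrees, without logarithmic loss, so a full proof is given.

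For $h=(h_1,h_2)\in\mathbb R^{I\times K}\times\mathbb R^{J\times K}$ put

$$H_1:=\frac{\sigma h_1}{KJ},\qquad H_2:=\frac{\sigma h_2}{KI},\qquad T_h:=T(U+H_1,V+H_2). \tag{5}$$

*Lemma 2:* Assume (1). Let $\mathbb H$ be $\mathbb R^{I\times J}$ with any non–random scalar product. Let $\lambda\ne0$ be a non–random linear form on $\mathbb H$, and let $\beta$ be the norm of its restriction to $T$. Almost surely there are a number $r\in(0,1]$ and a power series of linear maps $\mathcal A(h):T\to T^\perp$, both determined by $(U,V)$, such that $\mathcal A(0)=0$,

$$T_h=\{\xi+\mathcal A(h)\xi:\xi\in T\}\ \text{ for }|h|\le r,\qquad[\mathcal A]_r\le1,\qquad[\lambda\mathcal A]_r\le2\beta.$$

Moreover, $\mathsf P(r<x)\le Cx$ for all $x>0$.

The third lemma is an entropy bound of a standard kind; see [22] for more general covering estimates.

*Lemma 3:* In both models, and for all non–negative weights, the variable

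$$\Gamma:=\sup\{\langle E,S\rangle_W:\ \mathsf{rank}(S)\le2K,\ \|S\|_W=1\}$$

satisfies $\mathsf E(\Gamma\mid U,V)\le C\sqrt q$.

## IV. ASYMPTOTIC INFERENCE

*Theorem 1:* Consider the Gaussian or the logistic model under (1) and (A), and suppose that

$$\varepsilon:=\frac{K^{3/2}(I+J)}{\sigma\sqrt w}\longrightarrow0. \tag{6}$$

(i) With probability tending to one there is exactly one competitive root $\widehat M$, and it is the unique MLE.

(ii) $\|\widehat M-M-Z\|_W=O_P(\varepsilon)$.

(iii) For every sequence of non–random matrices $G\ne0$,

$$\frac{\langle G,\widehat M-M-Z\rangle_F}{\mathsf{se}_G(M)}=O_P(\varepsilon),\qquad\frac{\mathsf{se}_G(\widehat M)}{\mathsf{se}_G(M)}=1+O_P(\varepsilon),$$

and $\langle G,\widehat M-M\rangle_F/\mathsf{se}_G(\widehat M)$ converges in distribution to $N(0,1)$.

The ratios between the weights are unrestricted. In the Gaussian model $Z$ is a standard normal vector of the space $(T,\|\cdot\|_W)$, so its length is about $\sqrt p$. Part (ii) thus approximates all $p$ standardized coordinates jointly, with total error $o_P(1)$. Part (iii) needs no alignment between $G$ and $T$.

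The probabilities include the draw of the factors. By Markov's inequality, the remainders also tend to zero conditionally on $(U,V)$, outside a set of factors of vanishing probability. That set may depend on $W$ and $G$.

The proof also covers unperturbed factors, at the price of a bound on the imbalance, and it covers missing cells.

*Proposition 1:* (a) In either model, let $U,V$ be non–random and satisfy (A), and put $\bar w:=\max w_{ij}$. If $\varepsilon:=K^{3/2}(I+J)\sqrt{\bar w}/w\to0$, then (i) and (ii) hold.

(b) In the Gaussian model, Theorem 1 remains true for non–negative weights if $w$ denotes any non–random number such that, with probability tending to one,

$$\|X-M\|_W^2\ge w\min\{\|X-M\|_F^2,1\}\quad\text{for all }X\in\mathbb M. \tag{7}$$

For fixed full–rank $U,V$ and weights with $W_n/n\to W>0$, part (a) gives $\sqrt n(\widehat M-M)=\sqrt nZ+O_P(n^{-1/2})$. The central limit theorem and the delta method then yield Theorem 1 of [8] and the logistic statement conjectured there. That special case is also within reach of classical theory such as [14].

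## V. SHARPNESS OF THE CONDITION

We write $\mathsf{se}_{\rm tr}$ for $\mathsf{se}_G$ when $G$ is the identity matrix.

*Theorem 2:* Fix $K\ge2$ and $\alpha>0$. Let $I=J\to\infty$ through multiples of $K+2$, and let $\sigma=\sigma_I\in(0,1]$. In the logistic model assume that $\sigma^2\ln I$ is bounded. There are $U_0,V_0$ for which (A) holds, and a constant $c=c(K,\alpha)>0$, with the following properties.

(a) For suitable integer weights with $\sigma^2w/I^2\to\alpha$, and all large $I$, the following event has probability at least $c$. The function $\ell$ has at least two competitive local maximizers on $\mathbb M$, and one of them, $X$, satisfies

$$\|X-M-Z\|_W\ge c,\qquad|\mathrm{tr}(X-M)|\ge I\,\mathsf{se}_{\rm tr}(M).$$

(b) For suitable integer weights with $\sigma^2w/I\to\alpha$, and all large $I$, every estimator $\widetilde M$ satisfies

$$\mathsf P\big(|\mathrm{tr}(\widetilde M-M)|\ge I\,\mathsf{se}_{\rm tr}(M)\big)\ge c.$$

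In part (a), $\varepsilon$ tends to a constant that is arbitrarily small for large $\alpha$. Thus, in this setting, (6) is the exact condition for all competitive roots to obey the normal approximation whatever the weights.

Part (a) does not say that $X$ is the global maximizer. For that estimator alone, Theorem 1 and part (b) place the threshold for $\sigma^2w$ between $I$ and $I^2$, and we do not determine it. Nor do we claim sharpness for $K=1$, or optimality of the power of $K$.

## VI. APPLICATION TO MORTALITY TABLES

Let $w_{ij}$ be the population at age $i$ in year $j$, and $y_{ij}$ the observed death rate. Suppose that $K$ is fixed and $I+J\to\infty$. Let $U_0,V_0$ have bounded entries and smallest singular values of order $\sqrt I,\sqrt J$. Then (A) holds with $\sigma^2=1/\ln(I+J)$, and (6) becomes

$$\min_{i,j}w_{ij}\gg(I+J)^2\ln(I+J).$$

Under this condition the usual Wald interval is asymptotically valid for any prescribed logit, or contrast of logits, however unequal the cohorts are.

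## VII. APPENDIX

**Proof of Lemma 1.** We use the following classical inequality [2, Section 7.2]. If $\varphi$ is a real polynomial of degree at most $n$, then $\{s\in\mathbb R:|\varphi'(s)|>a|\varphi(s)|\}$ has Lebesgue measure at most $Cn/a$.

Let $g$ be a real polynomial of degree at most $m\ge1$ in any number of variables, and let $x,x'$ be independent standard normal vectors. Put $\gamma(t):=g(x\cos t+x'\sin t)$. The law of $(\gamma(t),\gamma'(t))$ does not depend on $t$. With $s=\tan(t/2)$ we have $\gamma(t)=\varphi(s)/(1+s^2)^m$, where $\deg\varphi\le2m$. For $|t|\le\pi/2$,

$$\left|\frac{\gamma'}{\gamma}\right|=\left|\frac{1+s^2}2\,\frac{\varphi'}{\varphi}-ms\right|\le\left|\frac{\varphi'}{\varphi}\right|+m,\qquad dt\le2\,ds.$$

Averaging over these $t$ gives

$$\mathsf P\big(|\langle\nabla g(x),x'\rangle|>am|g(x)|\big)\le C/a \tag{8}$$

for $a\ge2$, and hence for all $a>0$.

Now let $g$ be vector–valued, and apply (8) to $\langle\zeta,g\rangle$ with an independent standard normal $\zeta$. Given $x$, the variable $\zeta^\top\nabla g(x)x'$ has second moment $|\nabla g(x)|^2$ and fourth moment at most $9|\nabla g(x)|^4$. If $\nabla g(x)\neq0$, the Paley–Zygmund inequality shows that its modulus exceeds $|\nabla g(x)|/2$ with probability at least $1/16$. Also $|\langle\zeta,g(x)\rangle|\le3|g(x)|$ except with probability less than $0.003$. So whenever $|\nabla g(x)|>6am|g(x)|$, the event in (8) for $\langle\zeta,g\rangle$ has conditional probability at least $1/20$. Therefore

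$$\mathsf P\big(|\nabla g(x)|>am|g(x)|\big)\le C/a. \tag{9}$$

Let $D:=(\nabla_1/m_1,\nabla_2/m_2)$, so that $F_j=D^jf(x)/j!$. Put $\rho_j:=|D^jf(x)|/|D^{j-1}f(x)|$, with $0/0:=0$. A denominator that is not identically zero is almost surely nonzero. Apply (9) to $D^{j-1}f$ in each argument, conditionally on the other. This gives $\mathsf P(\rho_j>a)\le C/a$, and so $\mathsf E\ln^+(\rho_j/b)\le C/b$ for all $b>0$. Hence

$$\Lambda:=\sum_{i\ge1}\frac1i\ln^+\frac{\rho_i}{ib}\qquad\text{satisfies}\qquad\mathsf E\Lambda\le\sum_{i\ge1}\frac C{i^2b}\le\frac{C'}b.$$

On the event $\Lambda\le1$ we have, for all $j\ge1$,

$$\frac{|F_j|}{|F(0)|}=\prod_{i=1}^j\frac{\rho_i}i\le b^je^{j\Lambda}\le(eb)^j.$$

Take $b=1/(3er)$, sum the geometric series, and apply Markov's inequality to $\Lambda$. ∎

**Proof of Lemma 2.** Let $u_k,v_k$ be the columns of $U,V$, and let $e_i$ denote standard unit vectors. Consider the $p$ matrices

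$$u_ke_j^\top\quad(k\le K,\ j\le J),\qquad e_iv_k^\top\quad(k\le K,\ K<i\le I).$$

They lie in $T(U,V)$. They are linearly independent when $V$ has rank $K$ and the top $K\times K$ block of $U$ is invertible. Their exterior product $\omega(U,V)\in\bigwedge^p\mathbb H$ is therefore a nonzero polynomial, of degree at most $KJ$ in $U$ and $KI$ in $V$. Wherever $\omega\ne0$, these matrices form a basis of $T(U,V)$.

Let $\iota\omega\in\bigwedge^{p-1}\mathbb H$ be the contraction of $\omega$ with $\lambda$. It obeys the same degree bounds, and $|\iota\omega|=\beta|\omega|$. Writing $\lambda=\langle G,\cdot\rangle_F$, we have $\lambda(AV^\top)=\langle GV,A\rangle_F$, so $\beta>0$ almost surely.

Write $\omega(h):=\omega(U+H_1,V+H_2)$. Let $r$ be the largest number in $(0,1]$ with

$$[\omega-\omega(0)]_r\le|\omega(0)|/2,\qquad[\iota\omega-\iota\omega(0)]_r\le|\iota\omega(0)|/2.$$

Lemma 1, applied in the variables $(\Xi_1,\Xi_2)$, gives $\mathsf P(r<x)\le Cx$.

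Fix $(U,V)$. Choose an orthonormal basis $\xi_1,\dots,\xi_p$ of $T$, extend it to an orthonormal basis of $\mathbb H$, and rescale $\omega$ so that $\omega(0)=\xi_1\wedge\dots\wedge\xi_p$. Let $\omega_0(h)$ be the coordinate of $\omega(h)$ along $\omega(0)$. Then $[\omega_0-1]_r\le1/2$. Hence $[1/\omega_0]_r\le2$, and $\omega_0(h)\neq0$ for $|h|\le r$. For such $h$ the space $T_h$ is the graph of a map $\mathcal A(h):T\to T^\perp$, and

$$\omega(h)=\omega_0(h)\bigwedge_{a=1}^p\big(\xi_a+\mathcal A(h)\xi_a\big).$$

Up to sign, the matrix entries of $\omega_0\mathcal A$ are distinct coordinates of $\omega-\omega(0)$. Thus $[\omega_0\mathcal A]_r\le1/2$ and $[\mathcal A]_r\le1$.

The coordinate of $\iota\omega(h)$ along $\bigwedge_{b\ne a}\xi_b$ is $\pm\omega_0(h)\lambda(\xi_a+\mathcal A(h)\xi_a)$. With $\lambda_T:=\lambda|_T$ it follows that

$$[\omega_0(\lambda_T+\lambda\mathcal A)-\lambda_T]_r\le\beta/2.$$

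Since $[(\omega_0-1)\lambda_T]_r\le\beta/2$, we get $[\omega_0\lambda\mathcal A]_r\le\beta$ and $[\lambda\mathcal A]_r\le2\beta$. ∎

**Proof of Lemma 3.** Warren's theorem [20] states that $k\ge n$ real polynomials of degree at most $2$ in $n$ variables have at most $(8ek/n)^n$ sign patterns without zeros.

The matrices $(\sqrt{w_{ij}}s_{ij})$ with $\mathsf{rank}(S)\le2K$ form the image of a quadratic map in $n=2q$ variables. Take $N$ unit vectors in this image at mutual distances at least $\eta\in(0,1]$, and suppose that $x:=n^{-1}\ln N\ge1$. A uniformly random hyperplane through the origin separates two given vectors with probability at least $\eta/\pi$. By the union bound, some $k=\lceil(2\pi/\eta)\ln N\rceil$ hyperplanes avoid all the vectors and separate all pairs. Warren's theorem gives $e^x\le Cx/\eta$. Thus in all cases $\ln N\le Cq\ln(2/\eta)$.

Given $(U,V)$ we have $\mathsf E\exp\langle E,S\rangle_W\le\exp(\|S\|_W^2/2)$; in the logistic model this follows from Hoeffding's lemma. Dudley's entropy bound for subgaussian processes [18, Section 8.1] now yields

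$$\mathsf E(\Gamma\mid U,V)\le C\int_0^1\sqrt{q\ln(2/\eta)}\,d\eta\le C'\sqrt q.\qquad∎$$

**Proof of Theorem 1.** Give $\mathbb H$ the scalar product $\langle\cdot,\cdot\rangle_W$, so that $\|S\|_\infty\le\|S\|_F\le|S|/\sqrt w$. Let $\mathcal P$ be the orthogonal projection onto $T$. Take $r$ and $\mathcal A$ from Lemma 2 with $\lambda=\langle G,\cdot\rangle_F$. Put

$$\delta:=\varepsilon/\sqrt q\ \ge\sqrt{q/w},\qquad\kappa:=\min\{\psi''(m_{ij}+x):|x|\le1,\ i\le I,\ j\le J\}.$$

Both $1/r$ and $1/\kappa$ are $O_P(1)$. Given $(U,V)$, the covariance operator of $E$ in $\mathbb H$ is $\mathcal Q\le1$, and that of $Z$ has norm at most $1/\kappa$. Since $\langle\xi,\mathcal Q\xi\rangle\ge\kappa|\xi|^2$ on $T$,

$$|R|\le(2/\kappa)\big(|\mathcal{PQ}R|+|(1-\mathcal P)R|\big)\quad\text{for all }R\in\mathbb H. \tag{10}$$

The estimates below hold on events of probability tending to one, simultaneously for all competitive matrices.

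*Step 1: localization.* Let $X=M+S$ be competitive. By concavity, $\ell(M+tS)\ge\ell(M)$ for $0\le t\le1$. If $\|tS\|_\infty\le1$, Taylor's formula gives $0\le\Gamma|tS|-\kappa|tS|^2/2$, so $|tS|\le2\Gamma/\kappa$. On the event

$$2\Gamma<\kappa\sqrt w \tag{11}$$

this excludes $\|tS\|_\infty=1$, and therefore $|S|\le2\Gamma/\kappa$. By Lemma 3, (11) has probability tending to one, and

$$|S|=O_P(\sqrt q),\qquad\|S\|_\infty\le\|S\|_F=O_P(\delta). \tag{12}$$

In particular the competitive set is compact, so an MLE exists.

The gradient of $\ell$ at $M+S$ in $\mathbb H$ is $E-\Psi(S)$, where $\Psi(S):=\psi'(M+S)-\psi'(M)$. For competitive $M+S$ and $M+S'$, the bounds on $\psi''$ and $\psi'''$ give

$$|\Psi(S)-\Psi(S')|\le|S-S'|,\qquad|\Psi(S)-\Psi(S')-\mathcal Q(S-S')|\le O_P(\delta)|S-S'|. \tag{13}$$

*Step 2: secants and tangents.* Put $H_1:=S(V^+)^\top$ and $H_2:=S^\top(U^+)^\top$. Through (5) this defines a linear map $h=\mathcal LS$, determined by $(U,V)$. By (A),

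$$\|\mathcal L\|\le\frac{K}{\sigma\sqrt w}\big(J^2\|V^+\|^2+I^2\|U^+\|^2\big)^{1/2}=O_P(\delta).$$

Thus $|h|=O_P(\varepsilon)$, and we may assume $|h|\le r/4$ for all competitive matrices.

We have $U+H_1=X(V^+)^\top$ and $V+H_2=X^\top(U^+)^\top$. By (A) and (12) both have rank $K$. Hence they span the column and row spaces of $X$, and the tangent space at $X$ is $T_h$.

Let $X'=M+S'$ also be competitive, with $h'=\mathcal LS'$. Then $X=(U+H_1)B^\top$ and $X'=B'(V+H_2')^\top$ for some $B,B'$. So $X-X'\in T_{(h_1,h_2')}$, which means

$$(1-\mathcal P)(S-S')=\mathcal A(h_1,h_2')\,\mathcal P(S-S'). \tag{14}$$

The choice $S'=0$ is allowed here.

Regard $\mathcal A(h)$ as a map into $\mathbb H$, and put $a(h):=\mathcal A(h)^*E$. If $X$ is a root, then $E-\Psi(S)$ is orthogonal to $T_h$. By (2) this reads

$$\mathcal P\Psi(S)=\mathcal{PQ}Z+a(h)-\mathcal A(h)^*\Psi(S). \tag{15}$$

Because $\mathcal Q\le1$, we have $\mathsf E([a]_r\mid U,V)\le[\mathcal A]_r\le1$. So (3) gives

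$$|a(h)-a(h')|+|\mathcal A(h)-\mathcal A(h')|\le O_P(\delta)|S-S'|. \tag{16}$$

By (3) again, $a(h)$, $\mathcal A(h)$ and $\mathcal A(h_1,h_2')$ are all $O_P(\varepsilon)$.

*Step 3: the expansion.* Let $X$ be a competitive root and put $R:=S-Z$. Let $F$ be a series determined by $(U,V)$, with $F(0)=0$. By (4) and the covariance bound for $Z$,

$$|F(h)|\le N_F(\mathcal LZ)+N_F(\mathcal LR)\le O_P(\delta)\,[F]_r\,(1+|R|). \tag{17}$$

We apply this to $\mathcal A(h)$ and to $\mathcal A(h_1,0)$; setting $h_2=0$ does not increase $[\cdot]_r$. By (14), (12) and $Z\in T$,

$$|(1-\mathcal P)R|\le|\mathcal A(h_1,0)|\,|S|\le O_P(\varepsilon)(1+|R|).$$

By (15) and (13),

$$|\mathcal{PQ}R|\le|a(h)|+|\mathcal A(h)|\,|S|+|\Psi(S)-\mathcal QS|\le O_P(\varepsilon)(1+|R|).$$

Now (10) gives $|R|\le O_P(\varepsilon)(1+|R|)$. Since $\varepsilon\to0$, we obtain $|R|=O_P(\varepsilon)$, which is (ii).

*Step 4: uniqueness.* Let $X,X'$ be competitive roots and put $\Delta:=S-S'$. Subtracting their equations (15) gives

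$$\mathcal P(\Psi(S)-\Psi(S'))=a(h)-a(h')-(\mathcal A(h)-\mathcal A(h'))^*\Psi(S)-\mathcal A(h')^*(\Psi(S)-\Psi(S')).$$

By (12), (13) and (16), $|\mathcal{PQ}\Delta|\le O_P(\varepsilon)|\Delta|$. By (14) the same bound holds for $|(1-\mathcal P)\Delta|$. Hence (10) forces $\Delta=0$ with probability tending to one. An MLE exists and is a competitive root, so (i) follows.

*Step 5: linear functionals.* Since $\mathcal Q\le1$, we have $\mathsf{se}_G(M)\ge\beta$. By (14),

$$\lambda(R)=\lambda(\mathcal PR)+\lambda\mathcal A(h_1,0)\mathcal PS.$$

The first term is $\beta\,O_P(\varepsilon)$ by Step 3. So is the second, by (12) and by (17) applied to $\lambda\mathcal A(h_1,0)$. This proves the first claim of (iii).

Write the tangent vectors at $\widehat M$ as $\xi+\mathcal A(h)\xi$ with $\xi\in T$. In the ratio defining $\mathsf{se}_G(\widehat M)$, the numerator is $\lambda(\xi)+O_P(\varepsilon)\beta|\xi|$. The squared denominator is $\langle\xi,\mathcal Q\xi\rangle+O_P(\varepsilon)|\xi|^2$. Both estimates are uniform in $\xi$, and the second claim follows.

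Finally, given $(U,V)$, we have $\lambda(Z)=\langle E,B\rangle_W$ for a fixed $B\in T$, and

$$\mathsf{se}_G(M)^2=\langle B,\mathcal QB\rangle_W\ge\kappa w\|B\|_\infty^2.$$

In the Gaussian model $\lambda(Z)/\mathsf{se}_G(M)$ is exactly standard normal. In the logistic model it has variance one and is a sum of independent centered terms, each bounded by $(\kappa w)^{-1/2}=o_P(1)$. The Berry–Esseen theorem completes the proof. ∎

**Proof of Proposition 1.** (a) Use (5) with $\sigma:=\sqrt{w/\bar w}$, so that $\varepsilon$ has the form (6). Steps 1–4 use the randomness of the factors only to obtain $r$ and $\mathcal A$. We construct these directly. For $\xi\in T$ let

$$\mathcal N(h)\xi:=H_1U^+\xi+(1-UU^+)\xi(V^+)^\top H_2^\top.$$

Since $\xi=UU^+\xi+(1-UU^+)\xi(V^+)^\top V^\top$, we have $\xi+\mathcal N(h)\xi\in T_h$. Summing over orthonormal bases for $h$ and $\xi$ gives

$$|\mathcal N|^2\le\frac{\bar w\sigma^2}{w}\,IJ\left(\frac{\|U^+\|_F^2}{K^2J^2}+\frac{\|V^+\|_F^2}{K^2I^2}\right)=O(1).$$

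So $[\mathcal N]_r\le1/2$ for some $r$ bounded away from zero. The series $\mathcal A:=(1-\mathcal P)\mathcal N(1+\mathcal{PN})^{-1}$ then satisfies $[\mathcal A]_r\le1$. For $|h|\le r$ its graph is a $p$–dimensional subspace of $T_h$, and hence equals $T_h$.

(b) Work on the event (7). Give $\mathbb H$ the weights $w_{ij}+w$, let $\mathcal Q=\Psi$ be entrywise multiplication by $w_{ij}/(w_{ij}+w)$, and replace $E$ by $\mathcal QE$. The gradient of $\ell$ is again $E-\Psi(S)$, the covariance of $E$ is $\mathcal Q\le1$, and $\mathcal{PQ}Z=\mathcal PE$. Letting $X\to M$ in (7) gives $\langle\xi,\mathcal Q\xi\rangle\ge|\xi|^2/2$ on $T$.

A competitive matrix has $\|S\|_W\le2\Gamma$, which is less than $\sqrt w$ with probability tending to one. Then (7) gives $w\|S\|_F^2\le\|S\|_W^2$, so $|S|\le\sqrt8\,\Gamma$ and (12) holds. Steps 2–5 apply with $\kappa=1/2$. ∎

**Proof of Theorem 2.** Constants may now depend on $K$. The construction uses the $4\times4$ pattern with missing diagonal, a known example of non–unique rank–two completion [12].

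*Step 1: a fold.* Consider the manifold of square matrices of order $K+2$ and rank $K$. Its dimension is $n=(K+2)^2-4$. Let $\pi$ map it to $\mathbb R^n$ by deleting the first four diagonal entries. Put

$$A:=\frac1{\sqrt3}\begin{bmatrix}1&0\\0&1\\1&1\\1&-1\end{bmatrix},\qquad B:=\frac1{\sqrt3}\begin{bmatrix}1&-1\\1&1\\-1&0\\0&1\end{bmatrix}.$$

The matrix $[A\ B]$ is orthogonal. Let $U_*:=A\oplus I_{K-2}$, $V_*:=B\oplus I_{K-2}$ and $M_*:=U_*V_*^\top$.

The Frobenius normal space at $M_*$ consists of the matrices $B\Theta A^\top\oplus0$ with $\Theta\in\mathbb R^{2\times2}$. Such a matrix has zero diagonal exactly when $\theta_{11}=\theta_{21}=\theta_{22}=-\theta_{12}$. Hence $d\pi$ has corank one at $M_*$. Let $\Omega$ be the normal matrix with zero diagonal and $\theta_{11}=1$. The function $\phi:=\langle\Omega,\cdot\rangle_F$ factors through $\pi$, and its differential on the manifold vanishes at $M_*$.

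The curve

$$(A+tB)(B+tA)^\top\oplus I_{K-2}=M_*+t\,(I_4\oplus0)+t^2(BA^\top\oplus0)$$

is tangent to the kernel of $d\pi$, and along it $\phi=t^2\,\mathrm{tr}\,\Theta=2t^2$. Complete $\phi$ to affine coordinates $(z,\phi)$ on $\mathbb R^n$, centered at $\pi(M_*)$. By the Morse lemma with parameters, there are local coordinates $(z,s)$ centered at $M_*$ in which $\phi=\phi_0(z)\pm s^2$.

The reflection $s\mapsto-s$ therefore preserves $\pi$, and $\pi$ is regular where $s\ne0$. Since $\mathrm{tr}(I_4\oplus0)\neq0$, the reflection changes the trace by at least $c|s|$ near $M_*$. Multiplication of the factors is a submersion at $(U_*,V_*)$. So $(z,s)$ extends to local coordinates $(z,z',s)$ on the space of factors, centered at $(U_*,V_*)$. There the reflection moves the factors by at most $C|s|$.

*Step 2: the model.* Let $k:=I/(K+2)$, and form $U_0,V_0$ by stacking $k$ copies of $U_*,V_*$. Both $U^\top U/I$ and $V^\top V/I$ equal $((K+2)^{-1}+\sigma^2)I_K+o_P(1)$. The largest entry of the factors is $O_P(1+\sigma\sqrt{\ln I})$. Hence (A) holds.

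In each of the $k$ diagonal blocks, call the cells retained by $\pi$ *heavy* and give them an integer weight $L\ge w$. All other cells have weight $w$. With a small constant $\eta>0$, put

$$w:=\lceil\alpha I^2/\sigma^2\rceil,\quad\rho:=\eta/\sqrt w\quad\text{in (a)},\qquad w:=\lceil\alpha I/\sigma^2\rceil,\quad\rho:=\eta/\sqrt{wI}\quad\text{in (b)}.$$

In both cases $I\rho/\sigma\to\eta/\sqrt\alpha$.

Call a diagonal block *folded* if its factors lie in the chart and satisfy $|z|,|z'|\le c_0\sigma$ and $\rho\le|s|\le2\rho$, where $c_0$ is a small constant. On this set the density of $(z,z',s)$ lies between two constant multiples of $\sigma^{-2K(K+2)}$. So the blocks are folded independently, each with probability of order $\rho/\sigma$.

Let $\mathcal E$ be the event that exactly one block is folded and that the factors of the other blocks have total squared norm at most $CI$. Its probability is bounded below by a positive constant depending on $K,\alpha,\eta$. Reflecting the folded block is an involution of $\mathcal E$ which changes probabilities by at most a constant factor.

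Let $M'$ be the matrix obtained by this reflection. It agrees with $M$ on all heavy cells, and

$$\|M'-M\|_W^2\le Cw\rho^2I,\qquad|\mathrm{tr}(M'-M)|\ge c\rho. \tag{18}$$

Choose $\eta$ so that the first bound is at most $k$ in (a) and at most $1$ in (b).

The map $\pi$ is polynomial and has regular points. So, almost surely on $\mathcal E$, all diagonal blocks of $M$ and $M'$ are regular. The diagonal blocks of a tangent vector are then determined linearly by its heavy entries. Consequently, for fixed $I,U,V$ and $L\to\infty$,

$$\mathsf{se}_{\rm tr}(M)\to0,\qquad\mathsf{se}_{\rm tr}(M')\to0, \tag{19}$$

and the diagonal blocks of $Z$ tend to zero in probability.

*Step 3: part (a).* Fix $I$ and such factors in $\mathcal E$, and let $L\to\infty$. By regularity, a change of order $O_P(L^{-1/2})$ in the factors of $M'$ produces $M''\in\mathbb M$ with $\psi'(m''_{ij})=y_{ij}$ on every heavy cell.

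Twice the contribution of the heavy cells to $\ell(M'')-\ell(M)$ converges in law to $\chi^2_{nk}$, and $n\ge12$. The contribution of the other cells converges in probability to

$$\ell(M')-\ell(M)\ge\langle E,M'-M\rangle_W-k/2.$$

The random term on the right is centered, with variance at most $k$. By Chebyshev's inequality, $M''$ is competitive with limiting probability at least $1-C/k$.

By Lemma 3, the event (11) fails with conditional probability at most $C\sqrt{q/w}/\kappa$, uniformly in $L$. On (11) the competitive set is compact, and the heavy entries of all its members differ from those of $M$ by $O_P(L^{-1/2})$.

Around each diagonal block of $M'$ choose a closed ball containing no other matrix of rank at most $K$ with the same image under $\pi$. Let $X$ maximize $\ell$ over the competitive matrices whose diagonal blocks lie in these balls. Outside the exceptional events above, and an event whose probability vanishes as $L\to\infty$, this set is compact and contains $M''$. By compactness of the balls, the diagonal blocks of all its members converge to those of $M'$, and so are eventually interior to the balls. Hence $X$ is a competitive local maximizer on $\mathbb M$. The same argument with $M$ in place of both $M'$ and $M''$ gives a second, different one.

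The diagonal blocks of $X-M-Z$ converge to those of $M'-M$. By (18) and (19), eventually

$$\|X-M-Z\|_W\ge c'\sqrt w\rho=c'\eta,\qquad|\mathrm{tr}(X-M)|\ge I\,\mathsf{se}_{\rm tr}(M).$$

The exceptional probability $C/k+C\sqrt{q/w}/\kappa$ is $o_P(1)$ as $I\to\infty$. By Fatou's lemma, for each large $I$ we can choose a non–random $L$ for which the asserted event has probability at least $\mathsf P(\mathcal E)/2$.

*Step 4: part (b).* By (18) and (19), choose $L$ so large that

$$I\big(\mathsf{se}_{\rm tr}(M)+\mathsf{se}_{\rm tr}(M')\big)<|\mathrm{tr}(M'-M)|$$

on a reflection–invariant event $\mathcal E'\subset\mathcal E$ with $\mathsf P(\mathcal E')\ge\mathsf P(\mathcal E)/2$.

Since $\psi''\le1$, the Kullback–Leibler divergence between the laws of the data under $M$ and $M'$ is at most $\|M'-M\|_W^2/2\le1/2$. By Pinsker's inequality, their total variation distance is at most $1/2$.

On $\mathcal E'$ no number is within $I$ standard errors of both traces. So, for any estimator, the conditional probabilities of the error event under $M$ and under $M'$ add up to at least $1/2$. Integrate over $\mathcal E'$. The reflection changes probabilities by a bounded factor, so the error probability is at least $c\,\mathsf P(\mathcal E')$. ∎
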